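# VARIATIONAL SETS OF POLYNOMIAL MAPPINGS AND OPEN PARAMETRIZATIONS OF SOLID SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set solid if it is the closure of its nonempty interior. We determine which solid semialgebraic sets can be parametrized by a Nash mapping whose variational sets, of every order and at every point, equal the contingent sets of the given set. Such parametrizations are exactly the open ones, and they create no false local solutions. They exist if and only if the interior is locally connected by a bounded number of polynomial arcs of bounded degree. If the set is also compact and connected, this condition is equivalent to the existence of an open analytic parametrization, and of an open polynomial one defined on an open cube. As a consequence, in finite dimensions and for ordering cones with nonempty interior, every multivalued mapping with closed semialgebraic epigraph has, at a given point, the same profile variational sets of type 1 and of all orders as some polynomial mapping.

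**Key words.** variational sets, open mappings, semialgebraic sets, polynomial mappings, vector optimization, local efficiency

**AMS subject classifications.** 49J53, 90C29, 90C46, 14P10, 14P20

**1. Introduction.** A necessary optimality condition says that the attainable variations of a mapping contain no improving direction. Khanh and Tuan [8] strengthened such conditions by replacing ranges of derivatives with larger variational sets, in which the argument may approach the reference point at any speed. How large can these sets be when the mapping is smooth, or even polynomial? If $f$ takes values in $S$, its variational sets lie in the contingent sets of $S$. The range of the derivative is a linear space, so it cannot reach this bound at a corner. Variational sets can, and for continuous semialgebraic mappings they do so at all orders exactly when $f$ is open as a mapping into $S$. Levin, Kileel and Boumal [11] showed that openness is also the exact condition for a parametrization to create no false local minimizers for any continuous objective, and asked what obstructs the existence of such parametrizations.

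Open parametrizations are known for particular sets, such as the simplex and the positive semidefinite cone [11]. The general parametrization theorems that we know concern surjectivity. They include uniformization [1], the descriptions of Nash images of Euclidean spaces [5] and of closed balls [3], and the polynomial images of balls constructed in [6]. None of them provides openness.

We solve the existence problem for solid semialgebraic sets. Theorem 3.5 characterizes those having an open Nash parametrization. For compact connected ones, Theorem 3.6 shows that polynomial mappings achieve everything that analytic mappings can. The criterion holds for convex sets and under the Robinson constraint qualification for cones with interior. It is not invariant under bi-Lipschitz homeomorphisms. For closed semialgebraic sets stable under addition of a convex cone with interior, Theorem 3.7 gives an open polynomial parametrization by a whole Euclidean space. Hence, in finite dimensions, the sets used in [8, Theorem 3.3] are no more special for polynomial mappings than for multivalued mappings with closed semialgebraic epigraphs.

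The remainder of this section fixes notation and tools. Section 2 relates variational sets to openness and introduces the criterion. The parametrization theorems are proved in Section 3 and applied to vector optimization in Section 4.

For $S\subseteq\mathbb R^p$ we write $\operatorname{int}S$, $\operatorname{cl}S$ and $\operatorname{bd}S$ for its interior, closure and boundary, and $B(y,r)$ is an open ball. The set $S$ is *solid* if $S=\operatorname{cl}\operatorname{int}S\ne\emptyset$. A mapping $f:M\to S$ is *open at* $x$ if it maps neighborhoods of $x$ onto neighborhoods of $f(x)$ relative to $S$. Equivalently, every sequence in $S$ tending to $f(x)$ is, from some index on, the image of a sequence tending to $x$. An *open parametrization of* $S$ is a mapping onto $S$ that is open at every point.

*Nash* means analytic and semialgebraic. Manifolds have no boundary and need not be connected. We freely use semialgebraic choice, curve selection, stratification, Sard's theorem, dimension theory and the polynomial growth of semialgebraic functions of one variable [2]. Their counterparts for restricted analytic mappings are in [1, 4]. We also need three results.

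- *The Łojasiewicz inequality* [2, Theorem 2.6.6]. If $f,g$ are continuous semialgebraic functions on a locally closed semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $g^k=hf$ for some $k\geq1$ and some continuous semialgebraic $h$.
- *The Artin–Mazur theorem* [2, Theorem 8.4.4]. Given a Nash mapping on a connected open semialgebraic subset of $\mathbb R^m$, this subset is Nash diffeomorphic to an open semialgebraic subset of a nonsingular algebraic set, on which the mapping becomes polynomial.
- *Resolution of singularities* [7]. A smooth affine variety over $\mathbb R$ is the complement of a simple normal crossings divisor in a smooth projective variety. The latter can be chosen so that finitely many given regular functions extend to morphisms into $\mathbb P^1$.

**2. Variational sets and open mappings.** Let $F:X\to2^Y$ act between normed spaces, let $y_0\in F(x_0)$, and let $v_1,\dots,v_{m-1}\in Y$.

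DEFINITION 2.1 [8]. *The $m$th-order variational set of type 1, $V^m(F,x_0,y_0,v_1,\dots,v_{m-1})$, consists of all limits*
$$\lim_{i\to\infty}t_i^{-m}\big(y_i-y_0-t_iv_1-\dots-t_i^{m-1}v_{m-1}\big)$$
*with $t_i\to0^+$, $x_i\to x_0$ and $y_i\in F(x_i)$.*

The *contingent set* $T_S^m(y_0,v_1,\dots,v_{m-1})$ consists of the same limits with $y_i\in S$.

PROPOSITION 2.2. *Let $f$ be a continuous semialgebraic mapping from a Nash manifold into a semialgebraic set $S$, and let $y_0=f(x_0)$. Then $f$ is open at $x_0$ if and only if, for all $m$ and $v_1,\dots,v_{m-1}$,*
$$V^m(f,x_0,y_0,v_1,\dots,v_{m-1})=T_S^m(y_0,v_1,\dots,v_{m-1}).\tag{2.1}$$

*Proof.* The inclusion $\subseteq$ always holds, and openness gives the other one by lifting sequences.

If $f$ is not open at $x_0$, then $y_0\in\operatorname{cl}(S\setminus f(U))$ for a compact semialgebraic neighborhood $U$ of $x_0$. Choose a Nash arc $\gamma(t)=y_0+\sum_{i\ge1}t^iv_i$ lying in $S\setminus f(U)$ for small $t>0$. For some $m$ we have $\operatorname{dist}(\gamma(t),f(U))\ge t^m$ for small $t>0$. Then $v_m$ belongs to the right-hand side of (2.1) but not to the left-hand side. □

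An *$\ell$-chain* is a continuous path made of at most $\ell$ polynomial arcs $[0,1]\to\mathbb R^p$, each of degree at most $\ell$.

DEFINITION 2.3. *A solid set $S$ is locally polynomially connected if there is an integer $\ell\geq1$ with the following property. For all $y\in S$ and $\varepsilon>0$ there is $\delta>0$ such that any two points of $B(y,\delta)\cap\operatorname{int}S$ are joined by an $\ell$-chain in $B(y,\varepsilon)\cap\operatorname{int}S$.*

PROPOSITION 2.4. *Suppose that $y\in S$ admits a neighborhood $U$ and a vector $a$ with*
$$(S\cap U)+ta\subseteq\operatorname{int}S\qquad(0<t\le1).\tag{2.2}$$
*Then the property in Definition 2.3 holds at $y$ with $\ell=3$. A nonempty closed set $S$ satisfies (2.2) at every point, and so is solid and locally polynomially connected, in each of the following cases.*

(a) *$S$ is convex with nonempty interior.*

(b) *$S+C\subseteq S$ for a convex cone $C$ with nonempty interior.*

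(c) *$S=g^{-1}(-D)$, where $g$ is of class $C^1$, $D$ is a closed convex cone, and every $y\in S$ admits $a$ with $g(y)+g'(y)a\in-\operatorname{int}D$.*

*Proof.* Fix a small $t>0$. For interior points $u,u'$ sufficiently close to $y$, use the polygonal path with vertices $u,\ u+ta,\ u'+ta,\ u'$.

In case (a) take $a\in\operatorname{int}S-y$, and in case (b) take $a\in\operatorname{int}C$. In case (c), as $u\to y$ in $S$ and $t\to0^+$,
$$g(u+ta)=(1-t)g(u)+t\big(g(y)+g'(y)a+o(1)\big)\in-\operatorname{int}D,$$
so a small multiple of $a$ satisfies (2.2). □

The next example shows that the criterion depends on more than the metric shape of the set.

EXAMPLE 2.1. For $n=2,3$ let
$$S_n=\{(x,y,z)\mid 0\le x\le z\le1,\ |y-(x^n+z^n)^{1/n}|\le z^2\}.$$
These sets are compact, connected and solid. Adding $\|(x,z)\|_3-\|(x,z)\|_2$ to $y$ defines a semialgebraic bi-Lipschitz homeomorphism of $\mathbb R^3$ carrying $S_2$ onto $S_3$. Away from the origin both sets are locally diffeomorphic to a box, so (2.2) holds there.

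The set $S_2$ is locally polynomially connected. Indeed, a segment parallel to the $y$-axis joins each interior point to the cone $y=\sqrt{x^2+z^2}$. The part $0<x<z$ of this cone is the image of the convex sector $0<v<(\sqrt2-1)u$ under $(2uv,u^2+v^2,u^2-v^2)$. Segments in the sector give the required arcs near the origin.

The set $S_3$ is not locally polynomially connected. Otherwise, join points with $x/z=1/4$ and $x/z=3/4$ by $\ell$-chains in $B(0,\varepsilon)\cap\operatorname{int}S_3$. On one arc of each chain, $x/z$ covers an interval of length at least $1/(2\ell)$. These arcs define rational curves $[x:y:z]$ of degree at most $\ell$ in the projective plane. Along a sequence $\varepsilon\to0$, their normalized equations converge to a nonzero form vanishing on an arc of the cubic $y^3=x^3+z^3$. Every component of a limit of rational curves of bounded degree is rational [9, Section II.2]. But this cubic has genus one.

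**3. Main results.** In this section $S\subseteq\mathbb R^p$ is a solid semialgebraic set,
$$\Omega=\operatorname{int}S,\qquad d(y)=\min\{1,\operatorname{dist}(y,\mathbb R^p\setminus\Omega)\}.$$
A continuous open semialgebraic surjection from a Nash manifold has a semialgebraic section, possibly discontinuous, that maps compact sets to relatively compact sets. To obtain it, embed the manifold as a closed set and select a point of least norm in each fiber. We call this a *bounded section*.

The first lemma replaces Nash data by polynomial data, with an error of arbitrarily high order.

LEMMA 3.1. *Let $c$ be a Nash mapping from a Nash manifold $M$ into a Euclidean space.*

(i) *There are a polynomial mapping $\Theta$ on some $\mathbb R^n$, $n\geq1$, with surjective derivative on $Z=\Theta^{-1}(0)$, and a Nash submersion $\kappa$ of $Z$ onto $M$, such that $c\circ\kappa$ is the restriction of a linear mapping.*

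(ii) *Let also $\pi:M\to\mathbb R^j$, $j\ge0$, be a Nash submersion, and let $k\ge1$. Then $Z$ and $\kappa$ can be chosen together with a polynomial $g\ge0$ and a polynomial mapping $\hat c$ on $\mathbb R^j\times\mathbb R^n$ such that:*

(a) *$g(\lambda,\xi)=0$ if and only if $\xi\in Z$ and $\pi(\kappa(\xi))=\lambda$, and in that case $\hat c(\lambda,\xi)=c(\kappa(\xi))$;*

(b) *for every compact $K\subseteq\mathbb R^j\times\mathbb R^n$ there are $\eta,L>0$ and a compact $K'\subseteq M$ such that each $(\lambda,\xi)\in K$ with $g(\lambda,\xi)\le\eta$ admits $z\in K'$ with*
$$\pi(z)=\lambda,\qquad\|\hat c(\lambda,\xi)-c(z)\|\le Lg(\lambda,\xi)^k.$$

*Proof.* (i) Apply the Artin–Mazur theorem on finitely many coordinate patches of $M$, and adjoin the components of $c$ as the first coordinates. A nonsingular algebraic set is Zariski locally defined by equations with independent gradients. An open semialgebraic set is a finite union of sets defined by strict polynomial inequalities [2, Theorem 2.7.2]. Hence $M$ is covered by finitely many open pieces of the form
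$$\{\Theta_0=0,\ h_1>0,\dots,h_q>0\},$$
on which $\Theta_0'$ is surjective.

Replace $h_i>0$ by $h_iu_i^2=1$, with new variables $u_i$. By adding free variables and variables set equal to zero, give the resulting systems $\Theta_1,\dots,\Theta_N$ the same size. Unite them by means of one more variable $t$ and the equations
$$\prod_{i=1}^N(t-i)=0,\qquad\sum_{i=1}^N\Theta_i\prod_{i'\ne i}(t-i')=0.$$
Each operation preserves surjectivity of the derivative on the zero set.

(ii) Apply (i) to $(c,\pi)$, and call the two linear mappings $\tilde c,\tilde\pi$. Put $\Psi(\lambda,\xi)=(\Theta(\xi),\tilde\pi\xi-\lambda)$. Its derivative $J$ in $\xi$ does not depend on $\lambda$ and is surjective on $Z$. Adjoin a variable $u$ and the equation $u\Delta=1$, where $\Delta=\det(JJ^T)$. This changes $Z$ only by a Nash diffeomorphism. On the new $Z$, the new derivative has the polynomial right inverse
$$\Lambda=\begin{pmatrix}\Lambda_0&0\\-u^2\Delta'\Lambda_0&u\end{pmatrix},\qquad\Lambda_0=uJ^T\operatorname{adj}(JJ^T).$$
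We keep the notation $\Psi,J,\xi$ for the enlarged system.

By the implicit function theorem, the following holds uniformly on compact sets: if $\Psi(\lambda,\xi)$ is small, then $\xi$ is within $O(\|\Psi(\lambda,\xi)\|)$ of a zero of $\Psi(\lambda,\cdot)$. In particular $J\Lambda=\mathrm{Id}+O(\|\Psi\|)$. Thus the Newton step $\xi\mapsto\xi-\Lambda(\xi)\Psi(\lambda,\xi)$ replaces $\Psi$ by $O(\|\Psi\|^2)$.

Finitely many steps give a polynomial mapping $\rho$ with
$$\Psi(\lambda,\rho(\lambda,\xi))=O(\|\Psi(\lambda,\xi)\|^{2k}),$$
and $\rho=\xi$ where $\Psi=0$. Put $g=\|\Psi\|^2$ and $\hat c=\tilde c\circ\rho$. Then (a) holds. For (b), take $z=\kappa(\xi')$, where $\xi'$ is a zero of $\Psi(\lambda,\cdot)$ nearest to $\rho$. These points $\xi'$ stay in a compact subset of $Z$. □

The second lemma describes the approach to $r=0$ by a single small parameter. Let $I=(0,1)^j$ and $\nu(s)=\prod_i s_i(1-s_i)$. For $j=0$, the set $I$ is a point and $\nu=1$.

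LEMMA 3.2. *Let $s:M\to I$, $r:M\to(0,1)$ and $c$ be bounded Nash mappings on a Nash manifold $M$. Let $Q\subseteq M$ be semialgebraic, and assume that $Q\cap\{s\in K,\ r\ge t\}$ is relatively compact in $M$ for every compact $K\subseteq I$ and $t>0$. Then there are a Nash manifold $E$ and a Nash mapping $\beta:E\times(0,1)\to M$ such that:*

(i) *each $\beta(\cdot,\theta)$ is a submersion;*

(ii) *$(s,r,c)\circ\beta$ has a Nash extension to $E\times(-1,1)$, with $s(e,\theta)\in I$ and $r(e,0)=0$;*

(iii) *for every compact $K\subseteq I$ there is a compact $E_K\subseteq E$ such that, whenever $z_i\in Q$, $s(z_i)\in K$ and $r(z_i)\to0$, one has $z_i=\beta(e_i,\theta_i)$ for large $i$, with $e_i\in E_K$ and $\theta_i\to0$.*

*Proof.* By Lemma 3.1(i) and a bounded section of $\kappa$, we may assume that $M=Z\subseteq\mathbb R^n$ and that $s,r,c$ are linear. Write $\nu$ for $\nu\circ s$. The set $Q\cap\{r\nu\ge t\}$ is bounded for each $t>0$. Hence $\chi=(r\nu)^k(1+\|z\|^2)$ is bounded on $Q$ for some $k$.

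The set $Z$ is the real locus of a smooth affine variety on which $r\nu$ is invertible. Compactify this variety by resolution of singularities so that $s,r,c,\chi$ extend, and let $\bar Z$ be the real locus of the compactification. Since $Z$ is dense in $\bar Z$, the bounded mappings $s,r,c$ are finite on $\bar Z$. The function $\chi$ is finite near the closure $\bar Q$ of $Q$. Since $\|z\|\to\infty$ as $z$ approaches $\bar Z\setminus Z$, we have $Z=\{r\nu\ne0\}$ near $\bar Q$.

Take finitely many Nash coordinate systems $u\in(-4,4)^m$ in this neighborhood, whose cubes $[-1,1]^m$ cover $\bar Q$, and in which $r$ and $\nu$ are monomials times nonvanishing functions. In one such system, let $\mathcal J$ be the set of indices $i$ for which $u_i$ divides $r$ but not $\nu$. For each $i_0\in\mathcal J$ and each choice of signs, define $\beta$ by
$$u_{i_0}=\pm\theta t_{i_0},\qquad u_i=\pm(a_i^2+\theta t_i)\quad(i\in\mathcal J\setminus\{i_0\}),\qquad u_i=a_i\quad(i\notin\mathcal J).$$
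Here $e=(a,t)$, $|a_i|<3/2$, $1/2<t_i<3/2$, and $a_i\ne0$ whenever $u_i$ divides $\nu$. Let $E$ be the disjoint union of all these parameter domains. We have $\nu\ne0$ for all $\theta$, $r\ne0$ for $\theta>0$, and $r=0$ for $\theta=0$. The formulas now give (i) and (ii).

On $[-1,1]^m\cap\{s\in K\}$, the coordinates dividing $\nu$ are bounded away from zero. Thus $r\to0$ forces $\mathcal J\neq\emptyset$ and $\theta:=\min_{i\in\mathcal J}|u_i|\to0$. Such points of $Z$ are obtained with this $\theta$, with $t_i=1$ and with $|a_i|\le1$. This proves (iii). □

Let $\alpha,\alpha'$ be Nash mappings into $\mathbb R^p$, defined near $E\times\{0\}$ in $E\times\mathbb R$. Write $\alpha\leadsto\alpha'$ if there are integers $n,n'\ge1$ and a Nash mapping $H$, defined near $E\times\{(0,0)\}$, such that
$$H(e,\sigma,0)=\alpha(e,\sigma^n),\qquad H(e,0,\tau)=\alpha'(e,\tau^{n'}),$$
$$H(e,\sigma,\tau)\in\Omega\quad\text{for }\sigma\ge0,\ \tau>0.$$
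Borrowing the term used for deformations of arcs [10], we call $H$ a *wedge*. The Łojasiewicz inequality gives $k$ such that, near $E\times\{(0,0)\}$,
$$d(H(e,\sigma,\tau))\ge\tau^k\qquad(\sigma,\tau\ge0).\tag{3.1}$$

LEMMA 3.3. (i) *The relation $\leadsto$ is transitive.*

(ii) *Let $\gamma(e,\theta,t)$ be polynomial in $t$, with Nash coefficients defined near $E\times\{0\}$. Assume that $\gamma(e,0,\cdot)$ is constant for each $e$, and that $\gamma(e,\theta,t)\in\Omega$ for $\theta>0$ and $0<t\le1$. Then $\gamma(\cdot,\cdot,0)\leadsto\gamma(\cdot,\cdot,1)$.*

*Proof.* (i) We omit $e$; all estimates are locally uniform in it. After substituting powers of the variables, two consecutive wedges satisfy $H_1(0,\theta)=H_2(\theta,0)=:\omega(\theta)$. Since $\omega(\theta)\in\Omega$ for $\theta>0$, there is $k$ such that, for small $\sigma,\tau\ge0$,
$$d(H_1(\sigma,\tau))\ge\tau^k,\qquad d(H_2(\sigma,\tau))\ge(\sigma+\tau)^k.$$
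Put
$$H(\sigma,\tau)=H_1(\sigma^{2k+1},\sigma\tau)+H_2(\sigma\tau,\tau^{2k+1})-\omega(\sigma\tau).$$
This mapping has the required restrictions to the axes. If $0<\tau\le\sigma$, it differs by $O(\tau^{2k+1})$ from its first term, at which $d\ge\tau^{2k}$. If $0<\sigma\le\tau$, it differs by $O(\sigma^{2k+1})$ from its second term, at which $d\ge\sigma^{2k}$. For $\sigma=0$ it equals its second term. Hence it is a wedge.

(ii) Take $H=\gamma\big(e,(\sigma+\tau)^n,\tau/(\sigma+\tau)\big)$, with $n$ greater than the degree in $t$. The denominators cancel because $\gamma(e,\theta,t)-\gamma(e,0,0)$ is divisible by $\theta$. □

A *chart* consists of a Nash manifold $M$ and a mapping $\Gamma(x,\mu)$, polynomial in $\mu$ with Nash coefficients on $M$, with two properties:

- $\varphi=\Gamma(\cdot,0)$ is an open mapping from $M$ into $S$;
- every point of $M$ has a neighborhood $U$ with $\Gamma(U\times(0,\delta])\subseteq\Omega$ for some $\delta>0$.

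Its *range* is $\varphi(M)$. After adding dummy variables, a finite disjoint union of charts is a chart.

PROPOSITION 3.4. *If $S$ is locally polynomially connected, some chart has range $S$.*

*Proof.* The chart $\Gamma(x,\mu)=x$ on $\Omega$ has range $\Omega$. Suppose that $(M,\Gamma)$ has range $S\setminus T$, where $T\subseteq\operatorname{bd}S$ is closed and has dimension $j\ge0$. By induction, it suffices to find finitely many charts covering $T$ up to a set of smaller dimension.

*Step 1: arcs entering the interior.* Choose semialgebraically $u(y,r)\in\Omega\cap B(y,r)$ for $y\in T$ and $r>0$. The components of $u(y,\cdot)$ and the function $d(u(y,\cdot))$ satisfy nonzero polynomial equations of degrees bounded independently of $y$. So the denominators and leading exponents of their Puiseux series are bounded. Thus there are $n,k$, independent of $y$, such that $u(y,\mu^n)$ extends analytically to $\mu=0$ and $d(u(y,\mu^n))\ge\mu^k$ for small $\mu>0$. After rescaling $\mu$, its Taylor polynomial of degree $k$ starts at $y$ and lies in $\Omega$ for $0<\mu\le1$.

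Choose these polynomials semialgebraically in $y$, and stratify $T$ into Nash cells on which their coefficients are Nash. The cells of dimension $j$ are open in $T$. Fix one, parametrized by a Nash diffeomorphism $s\mapsto y(s)$, $s\in I$. We have a mapping $b(s,\mu)$, polynomial in $\mu$ with Nash coefficients, such that
$$b(s,0)=y(s),\qquad b(s,\mu)\in\Omega\quad(0<\mu\le1).$$

*Step 2: a manifold of chains.* Consider the tuples
$$z=(s,r,r',x,\mu,\gamma_1,\dots,\gamma_\ell),\qquad s\in I,\quad0<r'<r<1,\quad x\in M,\quad\mu>0,$$
where $\gamma_1,\dots,\gamma_\ell$ is an $\ell$-chain from $\Gamma(x,\mu)$ to $b(s,r')$. The endpoint conditions are independent linear equations for the coefficients of the arcs. So the tuples form a Nash manifold, on which $(s,r,x)$ is a submersion.

Put $\gamma_0(t)=\Gamma(x,\mu t)$. Let $M'$ be the interior of the set of tuples satisfying
$$\gamma_i([0,1])\subseteq B(y(s),r),\qquad\gamma_i((0,1])\subseteq\Omega\qquad(0\le i\le\ell).$$
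The mapping $\psi(z)=(s,r,\varphi(x))$ is open from $M'$ into $I\times(0,1)\times S$.

Fix $(s_0,r_0)$ and apply Definition 2.3 at $y(s_0)$ with $\varepsilon=r_0/4$. Let $(s,r,u)$ be close to $(s_0,r_0,y(s_0))$, with $u\in S\setminus T$. Choose $x\in\varphi^{-1}(u)$ and small $\mu,r'$, and join $\Gamma(x,\mu)$ to $b(s,r')$ by an $\ell$-chain in $\Omega\cap B(y(s_0),\varepsilon)$. By the second property of charts, the resulting tuple lies in $M'$.

Hence $\psi(M')$ contains every $(s,r,u)$ with $u\in S\setminus T$ and $\|u-y(s)\|<\delta(s,r)$, for a semialgebraic function $\delta>0$ that is locally bounded away from zero. Choose $k_0$ such that $\delta(s,r)>(r\nu(s))^{k_0}$ for $r\le1/2$. Let $Q$ be the image, under a bounded section of $\psi$, of
$$\{(s,r,u)\in I\times(0,\tfrac12]\times S\mid\|u-y(s)\|=\operatorname{dist}(u,T)=(r\nu(s))^{k_0}\}.$$
Then $Q$ satisfies the compactness assumption of Lemma 3.2. Taking nearest points in $T$ also gives the following property.

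(∗) If $u_i\in S\setminus T$ and $u_i\to y(s)$ with $s\in I$, then for large $i$ there are tuples $z_i\in Q$ with $\gamma_0(0)=u_i$, $s(z_i)\to s$ and $r(z_i)\to0$.

*Step 3: a single wedge.* Apply Lemma 3.2 to $M'$, taking for $c$ the number $r'$ and the coefficients of all $\gamma_i-y(s)$. These are bounded by a constant multiple of $r$. We obtain Nash families $s(e,\theta)$, $r'(e,\theta)$ and $\gamma_i(e,\theta,t)$ with
$$r'(e,0)=0,\qquad\gamma_i(e,0,t)=y(s_e),\qquad s_e:=s(e,0).$$
Put $\alpha(e,\theta)=\gamma_0(e,\theta,0)$. By Lemma 3.2(i), $\alpha(\cdot,\theta):E\to S$ is open for $\theta>0$.

Lemma 3.3 gives $\alpha\leadsto b(s(e,\theta),r'(e,\theta))$. The wedge $b(s(e,\sigma),r'(e,\sigma)+\tau)$ leads further to $b(s_e,\theta)$. So there is a wedge $H$ from $\alpha$ to $b(s_e,\theta)$.

Replace $H$ by its Taylor polynomial in $\tau$ of high degree. This preserves its restrictions to the axes and, after increasing $k$, the estimate (3.1). Now
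$$H(e,\sigma,\tau)=b(s_e,\tau^{n'})+\sigma\sum_i c_i(e,\sigma)\tau^i,\qquad H(e,\sigma,0)=\alpha(e,\sigma^n),\tag{3.2}$$
where the $c_i$ are Nash on an open semialgebraic neighborhood $\mathcal N\subseteq E\times(-1,1)$ of $E\times\{0\}$. Shrink $\mathcal N$ so that (3.1) holds near $\mathcal N\times\{0\}$. Increase $k$ so that also $d(b(s,\tau^{n'}))\ge\tau^k$ for small $\tau\ge0$, locally uniformly in $s$.

Remove from $I$ the closure of the set of critical values of $e\mapsto s_e$. The remaining set $I_0$ has a complement of dimension less than $j$. Restrict $\mathcal N$ to $s_e\in I_0$. Then $\pi(e,\sigma)=(s_e,\sigma)$ is a submersion. Applied to $\mathcal N$, $\pi$, $(c_i)$ and $k$, Lemma 3.1(ii) provides $Z\subseteq\mathbb R^q$, $\kappa$, $g$ and $(\hat c_i)$.

*Step 4: the new mapping.* Take variables $s\in I_0$, $v=(v_0,v')\in\mathbb R\times\mathbb R^q$, $\xi_0\in\mathbb R^q$, $R>0$ and $w\in\mathbb R^p$. For $v\ne0$ put
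$$\xi=\xi_0+R\frac{v_0v'}{\|v\|^2},\qquad\sigma=\|v\|^{2n_1},\qquad\tau=\|v\|^{2n_2}g(s,\sigma,\xi)+\mu,$$
$$\tilde\Gamma=b(s,\tau^{n'})+\sigma\sum_i\hat c_i(s,\sigma,\xi)\tau^i+\tau^{k+1}w.\tag{3.3}$$
As $v$ runs over any sphere about $0$, however small, $\xi$ runs over the whole closed ball with center $\xi_0$ and radius $R/2$.

Choose $n_2>\deg g$ and $n_1>kn_2+\max_i\deg\hat c_i$. Then $\tau-\mu$ and $\sigma\hat c_i$ are polynomials in the new variables and vanish at $v=0$. Thus $\tilde\Gamma$ is polynomial in $\mu$, with coefficients that are Nash also at $v=0$. Let $\tilde\varphi$ be its restriction to $\mu=0$. At $v=0$ we have $\tilde\varphi=y(s)$.

We claim that, near any point with $v=0$ and $\mu=0$, one has $\tilde\Gamma\in\Omega$ whenever $\mu\ge0$ and $\tau>0$. For $v=0$ this follows from the estimate for $b$. For $v\ne0$, the point $(s,\sigma,\xi)$ stays in a compact set, and
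$$\sigma g^k\le\|v\|^2\tau^k.$$
Let $\eta$ be as in Lemma 3.1(ii)(b).

- If $g\le\eta$, then $\tilde\Gamma=H(z,\tau)+O(\sigma g^k+\tau^{k+1})$, where $\pi(z)=(s,\sigma)$ and $z$ lies in a fixed compact subset of $\mathcal N$.
- If $g>\eta$, then $\sigma\le\eta^{-k}\sigma g^k$, so $\tilde\Gamma=b(s,\tau^{n'})+O(\sigma g^k+\tau^{k+1})$.

In both cases the error is $o(\tau^k)$, while $d\ge\tau^k$ at the main term. This proves the claim.

If $v\ne0$ and $\tau=\mu=0$, then $g=0$ and $\tilde\varphi=H(\kappa(\xi),0)\in S$. Hence $\tilde\varphi$ takes values in $S$ near $\{v=0\}$.

*Step 5: openness.* Where $\tau>0$, the variable $w$ makes $\tilde\varphi$ a submersion into $\Omega$.

Suppose that $v\ne0$ and $g=0$. The mapping $(s,v,\xi_0)\mapsto(s,\sigma,\xi)$ is a submersion. Therefore the image under $\tilde\varphi$ of any neighborhood contains $H(\kappa(\xi'),0)$ for all $\xi'\in Z$ near $\xi$. These points fill a neighborhood in $S$, by (3.2) and the openness of $\kappa$ and $\alpha(\cdot,\theta)$.

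It remains to treat $v=0$. Let $K\subseteq I_0$ be a compact neighborhood of a given $s_0\in I_0$. Since $\kappa$ is open and onto, there is $R_0$ such that $\kappa(Z\cap B(0,R_0))$ is a neighborhood of the compact set
$$\{(e,0)\mid e\in E_K,\ s_e\in K\}.$$
Consider any point with $s\in\operatorname{int}K$, $v=0$ and $R/2>R_0+\|\xi_0\|$. Let $u_i\to y(s)$ in $S$. The terms belonging to $T$ are eventually of the form $y(s_i)$ with $s_i\to s$, so they are attained with $v=0$.

For the other terms, (∗) and Lemma 3.2(iii) give
$$u_i=\alpha(e_i,\sigma_i^n),\qquad e_i\in E_K,\quad\sigma_i\to0^+,\quad s_{e_i}\to s.$$
For large $i$, we have $(e_i,\sigma_i)=\kappa(\xi_i)$ with $\|\xi_i\|<R_0$. Keeping $\xi_0$ and $R$ fixed, choose $v_i$ producing the values $\sigma_i$ and $\xi_i$. Then $v_i\to0$, $g(s_{e_i},\sigma_i,\xi_i)=0$, and
$$\tilde\varphi(s_{e_i},v_i,\xi_0,R,w)=u_i.$$
So $\tilde\varphi$ is open at the point considered.

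The points near which $\tilde\Gamma$ has both properties of a chart form an open semialgebraic set. We have shown that this set contains $(s_0,0,0,3R_0,0)$. It therefore carries a chart whose range contains $y(I_0)$. Doing this for each cell of dimension $j$ completes the induction. □

THEOREM 3.5. *A solid semialgebraic set $S$ has an open Nash parametrization by a Nash manifold if and only if it is locally polynomially connected. If $S$ is compact, this is also equivalent to the existence of an open analytic parametrization by an analytic manifold.*

*Proof.* Sufficiency is Proposition 3.4. Conversely, let $\varphi:M\to S$ be a parametrization of either kind. Let $P\ne0$ be a polynomial vanishing on $\operatorname{bd}S$, and put $h=P\circ\varphi$. Since $\varphi$ is open and $S$ is solid, $h$ has finite order at every point.

There is $n\geq1$ such that every point of $S$ has a preimage where this order is at most $n$. For compact $S$, this follows from openness and upper semicontinuity of the order. In the Nash case, on each of finitely many connected coordinate patches, $h$ satisfies a polynomial equation $a_0(x)+a_1(x)h+\dots=0$ with $a_0\ne0$. Its order there is at most $\deg a_0$.

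Outside a semialgebraic set $\Sigma$ of dimension at most $p-2$, the boundary of $S$ is a smooth hypersurface with $S$ on exactly one side. At such points (2.2) holds.

Restrict $\varphi$ to a relatively compact coordinate ball in $\mathbb R^m$. Outside a nowhere dense subset of its image, the fibers have dimension at most $m-p$. Any point $y$ of the image is the limit of a subanalytic arc of such points, all different from $y$. The preimage $W$ of the arc has dimension at most $m-p+1$, and openness gives $\varphi^{-1}(y)\subseteq(\operatorname{cl}W)\setminus W$. Thus every fiber has dimension at most $m-p$, and
$$\dim\varphi^{-1}(\Sigma)\le m-2.\tag{3.4}$$

Let $y\in\operatorname{bd}S$, and center the coordinates at a preimage where $h$ has order $n_0\le n$. Choose $a$ such that $h(ta)$ has order $n_0$ in $t$. Weierstrass preparation and division give
$$h(x+ta)=q(x,t)\,\omega(x,t),\qquad\varphi(x+ta)=\gamma(x,t)+q(x,t)^2w(x,t).$$
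Here $\omega(0,0)\ne0$, $q$ is monic of degree $n_0$ in $t$, $q(0,t)=t^{n_0}$, and $\gamma$ is polynomial in $t$ of degree less than $2n_0$. On the segment from $\varphi(x+ta)$ to $\gamma(x,t)$ we have $P=q(\omega+O(q))$. For small $(x,t)$ with $q\ne0$, this segment therefore misses $\operatorname{bd}S$ and lies in $\Omega$. Where $q=0$, its endpoints coincide.

Given $\varepsilon>0$, choose a small $t_0>0$ and a small open neighborhood $U$ of $0$ so that all these segments lie in $B(y,\varepsilon)$ for $x\in U$ and $0\le t\le t_0$. Since $q(0,t_0)\ne0$, we may also assume that $\gamma(U,t_0)$ lies in a ball $B'\subseteq\Omega\cap B(y,\varepsilon)$.

Let $u\in\Omega\cap\varphi(U)$. By (3.4), arbitrarily near a preimage of $u$ there is $x\in U$ such that $h(x)\ne0$ and $x+[0,t_0]a$ misses $\varphi^{-1}(\Sigma)$. Go by segments from $u$ to $\varphi(x)$ and on to $\gamma(x,0)$. Then follow $\gamma(x,\cdot)$ into $B'$. This path meets $\operatorname{bd}S$ at most $n$ times, always outside $\Sigma$. By Proposition 2.4, each contact can be bypassed by three segments in $\Omega\cap B(y,\varepsilon)$.

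Thus $u$ is joined to $B'$ by at most $4n+3$ arcs of degree less than $2n$. Since $\varphi(U)$ is a neighborhood of $y$ in $S$, Definition 2.3 holds with $\ell=8n+7$. □

We now pass to polynomial mappings, using the classical polynomial
$$\zeta(u,v)=u^2+(uv-1)^2.$$
Its range is $(0,\infty)$ and its only critical point is a saddle, so it is an open mapping. Contracting a parametrized piece through the interior, as in the next proof, is an idea used for polynomial images of balls in [6].

THEOREM 3.6. *For a compact, connected, solid semialgebraic set $S\subseteq\mathbb R^p$, the following are equivalent.*

(i) *$S$ is locally polynomially connected.*

(ii) *$S$ has an open polynomial parametrization by some cube $(-1,1)^N$.*

(iii) *$S$ has an open parametrization by some $\mathbb R^N$ which is rational without real poles.*

(iv) *$S$ has an open analytic parametrization by an analytic manifold.*

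(v) *$S$ is the image of an open cube under a polynomial mapping satisfying (2.1) at every point and for every order.*

*Proof.* Proposition 2.2 gives (ii)⇔(v). Substituting a copy of $(\zeta-1)/(\zeta+1)$ for each coordinate gives (ii)⇒(iii). Clearly (iii)⇒(iv), and Theorem 3.5 gives (iv)⇒(i).

Assume (i) and take a chart with range $S$. By compactness, we may assume that $M$ is a finite union of open balls with disjoint closures, and that the chart extends to a neighborhood of $\operatorname{cl}M$. By (i), the finitely many components of $\Omega$ have disjoint closures. So $\Omega$ is connected. Fix $y_*\in\Omega$.

There is a continuous mapping $\Gamma_1:\operatorname{cl}M\times[0,1]\to S$ that equals $\Gamma$ for small $\mu$, lies in $\Omega$ for $\mu>0$, and equals $y_*$ for $\mu=1$. To obtain it, follow $\Gamma$ for a short time, contract each ball to its center, and then move to $y_*$. For some $k\geq1$ and $\varepsilon>0$ we have $d(\Gamma_1)\ge4\varepsilon\mu^k$.

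Approximate the continuous mapping $R_1=(\Gamma_1-\Gamma)/\mu^k$ within $\varepsilon$ by a polynomial mapping $R$, and put
$$\Gamma_2(x,\mu)=\Gamma(x,\mu)+\mu^k\big(R(x,\mu)-R(x,1)+R_1(x,1)\big).$$
Then $\Gamma_2(\cdot,0)=\varphi$ and $d(\Gamma_2)\ge2\varepsilon\mu^k$. Since $R_1(x,1)=y_*-\Gamma(x,1)$, we can write
$$\Gamma_2(x,\mu)=y_*+(1-\mu)\sum_i c_i(x)\mu^i$$
with Nash coefficients $c_i$.

Apply Lemma 3.1(ii) with $j=0$. Since $\varphi\circ\kappa$ is open and $S$ is compact, there is an open cube $U$ with $\varphi(\kappa(Z\cap U))=S$. Rescale $g$ so that $g\le1$ on $\operatorname{cl}U$. For a positive integer $n$, put $h=1-(1-g)^n$ and
$$f(\xi,w)=y_*+(1-h)\sum_i\hat c_i(\xi)h^i+\varepsilon h^kw,\qquad\xi\in U,\quad w\in(-1/p,1/p)^p.$$
We have $g\le h$ and $ng(1-h)\le h$, and hence $(1-h)g^k\le h^k/n$.

Let $\eta$ correspond to the compact set $\operatorname{cl}U$, and take $n$ large. Where $0<g\le\eta$, some $z\in M$ satisfies
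$$\|f-\Gamma_2(z,h)\|\le(\varepsilon+O(1/n))h^k<2\varepsilon h^k.$$
Where $g>\eta$, the factor $1-h$ is uniformly small, so $\|f-y_*\|<2\varepsilon$. In both cases $f\in\Omega$, and $f$ is a submersion because of $w$.

Where $g=0$, we have $f=\varphi\circ\kappa$. This restriction is already open and onto $S$. So $f$ is an open parametrization, and an affine change of variables gives (ii). □

THEOREM 3.7. *Let $C\subseteq\mathbb R^p$ be a convex cone with nonempty interior. Every nonempty closed semialgebraic set $S$ with $S+C\subseteq S$ has an open polynomial parametrization $f:\mathbb R^N\to S$.*

*Proof.* Propositions 2.4 and 3.4 give an open Nash parametrization $\varphi$. Apply Lemma 3.1(ii) with $c=\varphi$, $j=0$ and $k=1$. The semialgebraic function $\operatorname{dist}(\hat c,S)/g$ is bounded on bounded subsets of $\{g>0\}$. Hence $\operatorname{dist}(\hat c,S)\le Pg$ for a positive polynomial $P$.

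Choose $a_0$ with $\operatorname{cl}B(a_0,1)\subseteq C$, and a basis $a_1,\dots,a_p$ of $\mathbb R^p$ lying in $C$. For $w_i\in\mathbb R^2$ put
$$f(\xi,w)=\hat c(\xi)+P(\xi)g(\xi)\Big(a_0+\sum_{i=1}^p\zeta(w_i)a_i\Big).$$
The values of $f$ lie in $S+C\subseteq S$. Where $g>0$, it is open because $\zeta$ is open. Its restriction to $\{g=0\}$ is $\varphi\circ\kappa$, which is open and onto $S$. □

*Remark 3.1.* We give no estimate for $N$ or for the degrees. The theorems do not decide which sets with empty interior have open analytic parametrizations.

**4. Corollaries.** Let $C$ and $D$ be closed convex cones with nonempty interiors in normed spaces. For multivalued mappings $F$ and $G$ on $S$, the problem studied in [8] is
$$\text{(P)}\qquad\min F(x),\quad\text{s.t. }x\in S,\ G(x)\cap-D\ne\emptyset.$$
Let $A$ be its feasible set, $x_0\in A$ and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is *locally weakly efficient*, respectively *locally efficient*, if
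$$(F(U\cap A)-y_0)\cap-K=\emptyset$$
for some neighborhood $U$ of $x_0$, where $K=\operatorname{int}C$, respectively $K=C\setminus(-C)$. In both cases $K+C\subseteq K$ and
$$y\in y_0-K\ \Longrightarrow\ y_0+t(y-y_0)\in(y+C)\cap(y_0-K)\quad(0<t\le1).\tag{4.1}$$
The *profile mapping* is $F_+(x)=F(x)+C$, and its graph is the *epigraph* of $F$.

COROLLARY 4.1. *Let $S\subseteq\mathbb R^p$ be compact, connected, semialgebraic and locally polynomially connected. There is a polynomial mapping $\varphi$ of an open cube onto $S$ such that, for arbitrary $F$ and $G$, and all $w$ and $y_0\in F(\varphi(w))$:*

(i) *the variational sets of $F\circ\varphi$ at $(w,y_0)$ equal those of $F$ at $(\varphi(w),y_0)$, for every order;*

(ii) *$(w,y_0)$ is locally (weakly) efficient for the data $F\circ\varphi$, $G\circ\varphi$ if and only if $(\varphi(w),y_0)$ is locally (weakly) efficient for* (P).

*Proof.* Take $\varphi$ from Theorem 3.6(ii). Convergent sequences lift, and the images of the neighborhoods of $w$ form a neighborhood base of $\varphi(w)$ in $S$. □

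By Proposition 2.4, this applies to every semialgebraic convex body, and to every nonempty compact connected semialgebraic constraint set satisfying condition (c). The next example shows that the connectedness criterion cannot be dropped.

EXAMPLE 4.1. The set $S_2$ of Example 2.1 has a polynomial parametrization with no false local minimizer for any objective. In contrast, every analytic parametrization of its bi-Lipschitz copy $S_3$ by a manifold fails to be open somewhere. A smooth parametrization that is not open at a point has a false local minimizer there for some smooth objective [11, Theorem 2.3]. So no analytic parametrization of $S_3$ avoids false local minimizers.

COROLLARY 4.2. *Let $C\subseteq\mathbb R^p$, and let $S$ be a nonempty closed semialgebraic set with $S+C\subseteq S$. Then $S$ is the image of an unconstrained polynomial vector problem in which every locally (weakly) efficient pair is globally (weakly) efficient.*

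*Proof.* Take $f$ from Theorem 3.7. If $S$ meets $f(w)-K$, then by (4.1) it does so arbitrarily near $f(w)$. By openness, such points are attained arbitrarily near $w$. □

In the last corollary the graph of $F$ need not be solid or connected.

COROLLARY 4.3. *Let $F:\mathbb R^n\to2^{\mathbb R^p}$ have a closed semialgebraic epigraph, and let $y_0\in F(x_0)$. There is a polynomial mapping $f:\mathbb R^N\to\mathbb R^p$ with $f(0)=y_0$ such that, for all $m$ and $v_1,\dots,v_{m-1}$,*
$$V^m(F_+,x_0,y_0,v_1,\dots,v_{m-1})=V^m(f_+,0,y_0,v_1,\dots,v_{m-1}).$$
*Moreover, $(x_0,y_0)$ is locally (weakly) efficient for the unconstrained minimization of $F$ if and only if $(0,y_0)$ is so for $f$.*

*Proof.* The set
$$S=\{(t,y)\mid y\in F_+(x)\text{ for some }x\text{ with }\|x-x_0\|\le t\}$$
is closed, semialgebraic and stable under addition of $\mathbb R_+\times C$. Theorem 3.7 gives an open polynomial parametrization $(f_0,f)$ of $S$. Translate the variable so that $(f_0,f)(0)=(0,y_0)$.

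For a sequence $y_i\to y_0$, the following statements, each understood for large $i$, are equivalent:

- $y_i\in F_+(x_i)$ for some $x_i\to x_0$;
- $(t_i,y_i)\in S$ for some $t_i\to0$;
- $y_i\in f_+(w_i)$ for some $w_i\to0$.

Indeed, the first two are equivalent by the definition of $S$. The second implies the third by openness, and the third implies the second with $t_i=f_0(w_i)$. This proves the equality of the variational sets.

By (4.1) and $K+C\subseteq K$, local (weak) efficiency fails for either mapping exactly when such a sequence exists in $y_0-K$. □

*Remark 4.1.* For finite-dimensional data, Corollary 4.3 applies to $(F,G)$ with the cone $C\times D$ whenever the corresponding epigraph is closed and semialgebraic. It then realizes by one polynomial mapping all the variational sets occurring in [8, Theorem 3.3] at the given point. Under the same assumption on the restriction of $F$ to $A$, it reduces local efficiency for (P) to local efficiency for an unconstrained polynomial problem. It makes no assertion about the variational sets of type 2 of [8], which also depend on values far from $y_0$.
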